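# Forgetting and Amplification of Confirmation Bias in Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Gaussian mixture is fitted to pure noise, one iteration of expectation-maximization (EM) returns estimates that resemble the initial templates. Balanov, Bendory and Huleihel proved this, and asked what becomes of the bias after many iterations on a finite sample. We study this question for $M$ observations in dimension $d$ and $L$ templates. The relevant time scale is $\sqrt{M/d}$ iterations, and the behavior changes at $M\asymp dL^2$.

With a fixed number of affinely independent templates and $M\gg d\gg1$, EM forgets. Uniformly over all iteration numbers $t$, the normalized correlation with the templates equals its infinite-sample value times $\Psi(t\sqrt{d/M})$. Here $\Psi$ is an explicit ratio of Bessel functions. It decays with exponent $3/4$ and depends on neither $L$ nor the templates.

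With a growing number of orthogonal templates, we prove that EM converges to the dynamical equations of a spin glass governed by the ratio $dL^2/M$. When this ratio is small, the same forgetting law holds. When it is large, EM amplifies the bias. Unit-norm templates grow to norm about $\sqrt{\log(dL^2/M)}$, while the cosine between each estimate and its template stays above $1/\sqrt3-o(1)$. We also prove a matching upper bound on the norm.

## 1 Introduction

Iterative estimators need a starting point, and in practice it often expresses what the researcher expects to find. If the data are very noisy, the output may reproduce that expectation. One hopes that enough iterations will remove the effect. This paper identifies one regime in which they do, and another in which they make it much larger.

**Confirmation bias in Gaussian mixtures.** Balanov, Bendory and Huleihel [3] studied a researcher who fits a Gaussian mixture model (GMM), initialized at $L$ templates, to $M$ observations of pure noise. For $M\to\infty$, they proved that one iteration of $K$-means or EM produces estimates positively correlated with the templates. If also $d,L\to\infty$ and the templates are weakly correlated, EM returns the templates themselves after any fixed number of iterations [3, Proposition 4.3]. They left open the finite-sample theory, the behavior as the number of iterations grows, and its dependence on $M$, $L$ and the templates [3, Section 5].

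**Motivating example: Einstein from noise.** In cryo-electron microscopy, aligning noise images to a reference and averaging them reproduces the reference [18]. Maximum-likelihood refinement was found empirically to be less sensitive to the reference [23]. Yet in multi-reference alignment, infinite-sample EM on pure noise keeps the Fourier phases of the reference at every iteration [4]. The same work shows that a finite sample makes the phases drift, at most quadratically in the iteration number. Our results describe the whole course of the corresponding drift in the GMM.

**Statistical properties of EM and $K$-means.** For a symmetric two-component mixture fitted to one Gaussian, EM reaches norm of order $(d/M)^{1/4}$ in roughly $\sqrt{M/d}$ iterations [15, 24]. Near the origin it acts as a power iteration [12]. For any number of components, infinite-sample gradient EM converges to the single Gaussian [25]. These works bound the estimation error. Confirmation bias also concerns the direction of the estimates, which such bounds do not determine.

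For $K$-means, Lederman et al. [20] showed that nearly every partition is a fixed point when $d\gtrsim M^3$. Balanov and Bendory [2] analyzed infinite-sample spherical $K$-means, and also list a finite-sample theory as open.

**Spin-glass dynamics.** Two of our limiting objects are known in physics. The function $\Psi$ is the zero-temperature correlation of the spherical two-spin model with its initial condition, computed by Cugliandolo and Dean [10]. Our limit equations are of the Crisanti–Horner–Sommers–Cugliandolo–Kurchan type [9, 11, 5]. Montanari and Urbani [22] found, by physics methods, a related spin-glass description of wide neural networks trained on noise.

We use the rigorous mean-field theory of [8, 17], which covers a fixed number of iterations and components. Our contributions are the long-time limits for EM, the uniformity of the forgetting law in time, and the amplification theorem.

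**Main results.** Theorem 3.1 gives the forgetting law for a finite number of templates and describes the estimates at arbitrarily late iterations. Theorem 3.2 derives the limit dynamics when $L$ grows like $\sqrt{M/d}$. Theorem 3.3 shows that these dynamics forget the templates when $dL^2/M$ is small and amplify them when it is large. Section 4 discusses what remains open. The proofs are in the appendices.

## 2 Problem formulation

### 2.1 The model and the algorithm

The observations $n_0,\dots,n_{M-1}$ are i.i.d. $\mathcal N(0,I_d)$. We write $\mathbb E_M$ for the average over the observations, $\mathbb E$ for the expectation over $n\sim\mathcal N(0,I_d)$, and $\bar n=\mathbb E_M[n]$.

The postulated model is a mixture of $L\ge2$ Gaussians with equal weights, identity covariance and unknown means. One EM iteration maps $(x_\ell)_{\ell=0}^{L-1}$ to

$$
x_\ell'=\frac{\mathbb E_M[n\,p_\ell(n)]}{\mathbb E_M[p_\ell(n)]},\qquad 
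p_\ell(n)=\frac{e^{-\|n-x_\ell\|^2/2}}{\sum_k e^{-\|n-x_k\|^2/2}}. \tag{2.1}
$$

This is Algorithm 4 of [3]. Its iterates, started at deterministic templates $x_\ell$, are denoted by $\hat x_\ell^{(t)}$. The same observations are used at every iteration. Replacing $\mathbb E_M$ by $\mathbb E$ gives the *population* iterates $x_\ell^{*(t)}$.

Following [3], we measure confirmation bias by $\langle\hat x_\ell^{(t)},x_\ell\rangle$. We also consider the cosine of the angle between these two vectors, which measures resemblance irrespective of scale.

Up to an additive constant, the log-likelihood is

$$
\mathcal L(x)=\mathbb E_M\log\Big(\frac1L\sum_\ell e^{\langle n,x_\ell\rangle-\|x_\ell\|^2/2}\Big).
$$

With $\pi_\ell=\mathbb E_M[p_\ell]$, the update satisfies

$$
\sum_\ell\pi_\ell x_\ell'=\bar n,\qquad \mathcal L(x')-\mathcal L(x)\ge\frac12\sum_\ell\pi_\ell\|x'_\ell-x_\ell\|^2. \tag{2.2}
$$

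The second relation is the usual EM ascent inequality [14]. Both also hold for the population update, with $\bar n=0$.

### 2.2 The time scale and the forgetting curve

Set

$$
\varepsilon=\sqrt{d/M},\qquad W=\varepsilon^{-1}\big(\mathbb E_M[nn^\top]-I\big).
$$

Let $\sigma$ be the semicircle law on $[-2,2]$, and let $I_1$ be the modified Bessel function. Define

$$
m(s)=\int e^{sy}\,\sigma(dy)=\frac{I_1(2s)}{s},\qquad 
\Psi(s)=\frac{m(s)}{\sqrt{m(2s)}},\qquad 
\nu(s)=\frac{m(2s)}{\int_0^{2s}m(u)\,du}.
$$

Standard Bessel asymptotics give

$$
\begin{aligned}
&\Psi(s)=1-s^2/2+O(s^4),&&\nu(s)\sim 1/(2s)&&(s\to0),\\
&\Psi(s)\sim(2/\pi)^{1/4}s^{-3/4},&&\nu(s)\to2&&(s\to\infty).
\end{aligned}
$$

## 3 Main results

### 3.1 Finite number of templates

Let $\Pi$ be the orthogonal projection onto the span of the templates.

**Theorem 3.1 (Forgetting law).** *Fix $L\ge2$ and the Gram matrix of $L$ affinely independent templates. Let $d\to\infty$ and $M/d\to\infty$, at any rates. The following hold in probability, for all $\ell,k$.*

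1. *(Direction.)*
$$
\sup_{t\ge1}\left\|\frac{\Pi\hat x_\ell^{(t)}}{\|\hat x_\ell^{(t)}\|}-\Psi(\varepsilon t)\,\frac{x_\ell^{*(t)}}{\|x_\ell^{*(t)}\|}\right\|\to0 .
$$
2. *(Size and shape.) If $t_0\to\infty$, then uniformly over $t\ge t_0$,*
$$
\langle\hat x_\ell^{(t)},\hat x_k^{(t)}\rangle=\varepsilon\,\nu(\varepsilon t)\,\big(L\delta_{\ell k}-1+o(1)\big).
$$
3. *(Late iterations.) If $\varepsilon t_0\to\infty$, then uniformly over $t\ge t_0$,*
$$
\langle\hat x_\ell^{(t)},W\hat x_\ell^{(t)}\rangle\big/\|\hat x_\ell^{(t)}\|^2\to2 .
$$

For example, orthogonal templates of equal norm satisfy

$$
\cos\angle(\hat x^{(t)}_\ell,x_\ell)=\sqrt{1-1/L}\;\Psi\big(t\sqrt{d/M}\big)+o(1)
$$

simultaneously for all $t\ge1$. At early iterations the factor $\Psi$ is $1-t^2d/(2M)$ to leading order. This has the quadratic form of the bound in [3, Proposition 4.1], with an explicit constant. Later the decay is a power law, and reducing the cosine to a small value $\delta$ takes order $\delta^{-4/3}\sqrt{M/d}$ iterations. More data therefore make the bias last longer.

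The theorem has no upper limit on $t$, so it also covers EM run to convergence. Late estimates form approximately a regular simplex of squared radius $2(L-1)\sqrt{d/M}$. They concentrate at the top of the spectrum of the sample covariance, and their correlation with every template vanishes. In particular, the limits $M\to\infty$ and $t\to\infty$ do not commute.

### 3.2 Growing number of templates and dimension

We now consider asymptotically orthogonal templates of norm $\rho$. This includes independently rotated copies of one image, as used in the experiments of [3]. The relevant parameter is

$$
\lambda=L\varepsilon=\sqrt{dL^2/M}.
$$

The limit is described by a symmetric kernel $C(s,u)$ and a kernel $R(s,u)$ defined for $0\le u\le s$. Put $q(s)=C(s,s)$ and $\mu(s)=(e^{q(s)}-1)/\lambda$. For $u\le s$, the equations are

$$
\partial_sR(s,u)=-\mu(s)R(s,u)+\int_u^se^{C(s,v)}R(s,v)R(v,u)\,dv, \tag{3.1}
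$$

$$
\partial_sC(s,u)=-\mu(s)C(s,u)+\int_0^se^{C(s,v)}R(s,v)C(v,u)\,dv+\int_0^u\big(e^{C(s,v)}-1\big)R(u,v)\,dv. \tag{3.2}
$$

They are completed by $R(s,s)=1$, $q(0)=\rho^2$, and the rule that $q'(s)$ is twice the right-hand side of (3.2) at $u=s$.

**Theorem 3.2 (Limit dynamics).** *Fix $\rho,\lambda>0$. The system (3.1)–(3.2) has a unique continuous solution for all times.*

*Let $d,M\to\infty$ with $L$ fixed and $d/M\to\varepsilon^2>0$. Suppose that the Gram matrix of the templates tends to $\rho^2I$. Then $\langle\hat x^{(t)}_\ell,\hat x^{(j)}_\ell\rangle$ converges in probability to a number $c_{L,\varepsilon}(t,j)$ that does not depend on $\ell$. If now $L\to\infty$ and $L\varepsilon\to\lambda$, then for every $S<\infty$,*

$$
\max_{0\le t,j\le S/\varepsilon}\big|c_{L,\varepsilon}(t,j)-C(\varepsilon t,\varepsilon j)\big|\to0 .
$$

Thus, after $s\sqrt{M/d}$ iterations, each estimate has squared norm $q(s)$ and confirmation bias $C(s,0)$. Its cosine with its template is

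$$
\kappa(s)=\frac{C(s,0)}{\rho\sqrt{q(s)}} .
$$

The regime of [3, Proposition 4.3], in which the number of iterations is fixed, corresponds to $s=0$.

### 3.3 Forgetting and amplification

Let $q_\lambda>0$ be the unique solution of $\sinh(q/2)=\lambda\sqrt{1+q}$. Then $q_\lambda\sim2\lambda$ as $\lambda\to0$, and $q_\lambda\sim2\log\lambda$ as $\lambda\to\infty$.

**Theorem 3.3 (The transition at $M\asymp dL^2$).** *Fix $\rho>0$.*

1. *(Upper bound.) For all $\lambda$ and $s$, we have $q(s)\le\max\{\rho^2,q_\lambda\}$.*
2. *(Forgetting.) As $\lambda\to0$,*
$$
\sup_{s\ge0}|\kappa(s)-\Psi(s)|\to0,
$$
*and $q(s)/\lambda\to\nu(s)$ for every $s>0$.*
3. *(Amplification.) For all large $\lambda$ there is a time $s_\lambda$, bounded by a constant depending only on $\rho$, such that*
$$
q(s_\lambda)=2\log\lambda-3\log\log\lambda,\qquad 
\min_{0\le s\le s_\lambda}\kappa(s)\ge\frac{\rho}{\sqrt{\rho^2+2}}-o(1)\quad(\lambda\to\infty).
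$$

Consider unit-norm templates. In the limit of Theorem 3.2, the bias after one iteration is $1$. By part 1, it never exceeds this value if $M\ge8dL^2$. By parts 1 and 3, as $dL^2/M$ grows,

$$
\Big(\frac1{\sqrt3}-o(1)\Big)\sqrt{\log\frac{dL^2}{M}}\;\le\;\sup_{s\ge0}C(s,0)\;\le\;(1+o(1))\sqrt{\log\frac{dL^2}{M}} .
$$

So the estimates become much stronger than the templates while still resembling them, although the data contain no signal. This happens even though $M/(dL)$, the number of observations per parameter, tends to infinity. It is a finite-sample effect: a population iteration never increases the distance between two estimates (see the proof of Lemma B.3).

The following heuristic explains the threshold. Competition between components shrinks each estimate by a fraction of order $1/L$ per iteration. Reusing the data has the opposite effect. An observation that resembles a template gets a large weight, enters the estimate, and hence gets a larger weight in the next iteration. After $t$ iterations, this feedback enlarges the estimate by a fraction of order $t\,d/M$ per iteration. At $t\asymp\sqrt{M/d}$, the two effects balance when $M\asymp dL^2$.

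## 4 Perspective and future work

Researchers may take it as evidence for a hypothesis that its features grow stronger during refinement. Theorem 3.3 shows that EM can produce this behavior from noise alone. Several questions remain.

**Beyond the peak.** We do not determine whether the amplified bias survives as $s\to\infty$. This is related to the question of whether gradient flow in a mixed spin glass remembers its initial condition [16].

**Order of limits.** Theorem 3.1 allows any growth of $d$ and $M/d$. Theorem 3.2 lets $d\to\infty$ before $L\to\infty$, and keeps $\lambda$ fixed, though arbitrary. Quantitative versions, and the range $M\lesssim dL$, require further arguments.

**Models with algebraic structure.** In multi-reference alignment and cryo-electron microscopy, the means form a group orbit. It would be useful to know which quantity replaces $dL^2/M$ there, and how strong a true signal must be to suppress amplification.

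## References

[1] Z. D. Bai and Y. Q. Yin. Convergence to the semicircle law. *Ann. Probab.* 16, 1988.

[2] A. Balanov and T. Bendory. A geometric analysis of initialization bias in spherical $K$-means in the weak signal regime. arXiv:2609.02205.

[3] A. Balanov, T. Bendory and W. Huleihel. Confirmation bias in Gaussian mixture models. arXiv:2408.09718.

[4] A. Balanov, W. Huleihel and T. Bendory. Expectation-maximization for low-SNR multi-reference alignment. arXiv:2505.21435.

[5] G. Ben Arous, A. Dembo and A. Guionnet. Cugliandolo–Kurchan equations for dynamics of spin-glasses. *Probab. Theory Related Fields* 136, 2006.

[6] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[7] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

[8] M. Celentano, C. Cheng and A. Montanari. The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572.

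[9] A. Crisanti, H. Horner and H.-J. Sommers. The spherical $p$-spin interaction spin-glass model: the dynamics. *Z. Phys. B* 92, 1993.

[10] L. F. Cugliandolo and D. S. Dean. Full dynamical solution for a spherical spin-glass model. *J. Phys. A* 28, 1995.

[11] L. F. Cugliandolo and J. Kurchan. Analytical solution of the off-equilibrium dynamics of a long-range spin-glass model. *Phys. Rev. Lett.* 71, 1993.

[12] C. Daskalakis, C. Tzamos and M. Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. *COLT*, 2017.

[13] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.

[14] A. P. Dempster, N. M. Laird and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B* 39, 1977.

[15] R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan and B. Yu. Singularity, misspecification and the convergence rate of EM. *Ann. Statist.* 48, 2020.

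[16] G. Folena and F. Zamponi. On weak ergodicity breaking in mean-field spin glasses. *SciPost Phys.* 15, 2023.

[17] C. Gerbelot, E. Troiani, F. Mignacco, F. Krzakala and L. Zdeborová. Rigorous dynamical mean field theory for stochastic gradient descent methods. *SIAM J. Math. Data Sci.* 6, 2024. arXiv:2210.06591.

[18] R. Henderson. Avoiding the pitfalls of single particle cryo-electron microscopy: Einstein from noise. *PNAS* 110, 2013.

[19] A. Katsevich and A. S. Bandeira. Likelihood maximization and moment matching in low SNR Gaussian mixture models. *Comm. Pure Appl. Math.* 76, 2023.

[20] R. R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov and T. Bendory. The catastrophic failure of the $k$-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936.

[21] S. Martin, F. Bach and G. Biroli. On the impact of overparameterization on the training of a shallow neural network in high dimensions. arXiv:2311.03794.

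[22] A. Montanari and P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269.

[23] F. J. Sigworth. A maximum-likelihood approach to single-particle image refinement. *J. Struct. Biol.* 122, 1998.

[24] Y. Wu and H. H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. *Math. Stat. Learn.* 4, 2021.

[25] W. Xu, M. Fazel and S. S. Du. Toward global convergence of gradient EM for over-parameterized Gaussian mixture models. *NeurIPS*, 2024.

# Appendix

## A Preliminaries

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The letter $K$ denotes constants that may change from line to line. In Appendices A and B, we have $d\to\infty$ and $\varepsilon\to0$, and constants may depend on $L$ and on the Gram matrix of the templates.

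### A.1 The semicircle law

The even moments of $\sigma$ are the Catalan numbers. Their recursion is equivalent to

$$
m'(s)=\int_0^sm(u)\,m(s-u)\,du. \tag{A.1}
$$

Since $m'/m<2$ and $m'/m\to2$ at infinity,

$$
\gamma(s):=1-\frac{\nu(s)\,m'(2s)}{2m(2s)}+\frac{\nu(s)^2}{4} \tag{A.2}
$$

is positive and tends to $0$ as $s\to\infty$.

**Lemma A.1.** *With probability tending to one, $\|\bar n\|\le2\varepsilon$ and $\|W\|\le2+o(1)$. For continuous $f$ and deterministic unit vectors $v,v'$,*

$$
\langle v,f(W)v'\rangle-\langle v,v'\rangle\int f\,d\sigma\to0\quad\text{in probability.}
$$

*Proof.* The variable $M\|\bar n\|^2$ is $\chi^2_d$. With probability tending to one, the singular values of the data matrix lie within $(1+o(1))\sqrt d$ of $\sqrt M$ [13], which bounds $\|W\|$. The empirical spectral distribution of $W$ tends to $\sigma$ [1]. Finally, the law of $W$ is orthogonally invariant. So, given the spectrum, $\langle v,f(W)v'\rangle$ has mean $\langle v,v'\rangle\operatorname{tr}f(W)/d$ and variance $O(\|f(W)\|^2/d)$. ∎

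By equicontinuity, the convergence for $f(y)=e^{sy}$ is uniform over bounded $s$.

### A.2 A uniform deviation bound

**Lemma A.2.** *Let $(i,j)\in\{(0,1),(1,1),(0,2)\}$. Let $\varphi:\mathbb R^L\to\mathbb R$ be $C^1$, with $\varphi(0)=0$ and $\|\nabla\varphi(h)\|\le K\min(\|h\|^{j-1},\|h\|^j)$. With probability tending to one,*

$$
\big|(\mathbb E_M-\mathbb E)\big[\langle n,v\rangle^i\,\varphi(Z^\top n+b)\big]\big|\le K\varepsilon\,r^{j+1/2}
$$

*simultaneously for all $r\in[\varepsilon,1]$, $\|v\|\le1$, $\|b\|\le r$ and $Z\in\mathbb R^{d\times L}$ with $\|Z\|_F\le r$.*

*Proof.* Fix $r$, and denote the function in brackets by $f_\theta$, where $\theta=(v,Z/r,b/r)$. The difference $f_\theta-f_{\theta'}$ depends on $n$ only through its projection onto a subspace of dimension at most $2L+2$. Let $\xi$ be one plus the norm of that projection. Then

$$
|f_\theta-f_{\theta'}|\le K\|\theta-\theta'\|\,r^j\xi^2\min(1,r\xi).
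$$

For integers $p\ge2$, use $\min(1,r\xi)^p\le r^2\xi^2$ and $\mathbb E\xi^{2p+2}\le K^pp!$ to get

$$
\mathbb E|f_\theta-f_{\theta'}|^p\le p!\,r^2\big(Kr^j\|\theta-\theta'\|\big)^p .
$$

Bernstein's inequality in its moment form [6, Theorem 2.10] now gives, with probability at least $1-2e^{-y}$,

$$
|(\mathbb E_M-\mathbb E)(f_\theta-f_{\theta'})|\le K\|\theta-\theta'\|\big(r^{j+1}\sqrt{y/M}+r^jy/M\big).
$$

The parameter set has $2^{-k}$-nets of size $e^{Kd(k+1)}$. Chain along these nets from $f_0=0$, taking $y=K'(k+1)y_0$ at level $k$, where $y_0\ge d$ and $K'$ is large. With probability at least $1-Ke^{-y_0}$,

$$
\sup_\theta|(\mathbb E_M-\mathbb E)f_\theta|\le K\big(r^{j+1}\sqrt{y_0/M}+r^jy_0/M\big).
$$

Apply this with $r=2^{-a}\ge\varepsilon$ and $y_0=(1+a)d$, for integers $a\ge0$. The bound is at most $K\varepsilon r^{j+1}(1+a)\le K\varepsilon r^{j+1/2}$. The failure probabilities sum to $O(e^{-d})$. ∎

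## B Proof of Theorem 3.1

We work on an event of probability tending to one on which the conclusions of Appendix A hold. All error terms are uniform in $t$.

For a configuration $(x_\ell)$, let $a$ be its mean and put $z_\ell=x_\ell-a$. Let $Z$ have columns $z_\ell$, and put $r=\|Z\|_F$. Fix $H\in\mathbb R^{L\times(L-1)}$ whose columns are an orthonormal basis of $\mathbf 1^\perp$, and set $Y=ZH/\sqrt L$. Then

$$
x_\ell=a+\sqrt L\,YH^\top e_\ell,\qquad r=\sqrt L\,\|Y\|_F. \tag{B.1}
$$

The weights in (2.1) are $p=\operatorname{softmax}(h)$, where

$$
h=Z^\top n+b,\qquad b_\ell=-\langle a,z_\ell\rangle-\|z_\ell\|^2/2 .
$$

By (2.2), every iterate with $t\ge1$ satisfies $\|a-\bar n\|\le r$. Hence $\|a\|\le3r$ for population iterates, and also for sample iterates with $r\ge\varepsilon$.

### B.1 Expansions near the origin

**Lemma B.1.** *Suppose that $r$ is below a small constant and $\|a\|\le3r$. The population update satisfies*

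$$
Y'=Y\big(I-Y^\top Y+O(r^3)\big),\qquad a'=O(r^3). \tag{B.2}
$$

*If also $r\ge\varepsilon$, the sample update satisfies*

$$
Y'=Y+\varepsilon WY-YY^\top Y+O(r^4+\varepsilon r^{3/2}),\qquad a'=\bar n+O(r^3+\varepsilon r^{3/2}). \tag{B.3}
$$

*Proof.* We have $\|b\|\le4r^2$. Put $w_\ell=Lp_\ell$, and let $\bar b$ be the mean of the $b_\ell$. Expanding the softmax at zero gives

$$
w_\ell=1+\langle z_\ell,n\rangle+(b_\ell-\bar b)+\varphi_\ell(h), \tag{B.4}
$$

where $\varphi_\ell$ satisfies the hypothesis of Lemma A.2 with $j=1$. Thus $w_\ell=1+\langle z_\ell,n\rangle+O(r^2)$ in $L^2$. Consequently,

$$
\mathbb Ew_\ell=1+O(r^2),\qquad \operatorname{Cov}(w_\ell,w_k)=\langle z_\ell,z_k\rangle+O(r^3).
$$

Gaussian integration by parts and $\sum_kz_k=0$ give

$$
\frac{\mathbb E[nw_\ell]}{\mathbb Ew_\ell}
=z_\ell-\frac1L\sum_k\frac{\operatorname{Cov}(w_\ell,w_k)}{\mathbb Ew_\ell}\,z_k-\frac1L\sum_k(\mathbb Ew_k-1)\,z_k .
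$$

The last term is $O(r^3)$ and does not depend on $\ell$. Centering yields (B.2).

Next, (B.4) and Lemmas A.1 and A.2 give

$$
(\mathbb E_M-\mathbb E)[nw_\ell]=\bar n+\varepsilon Wz_\ell+O(\varepsilon r^{3/2}),\qquad(\mathbb E_M-\mathbb E)w_\ell=O(\varepsilon r).
$$

Since $\mathbb E[nw_\ell]=O(r)$, the sample update of $x_\ell$ equals the population update plus $\bar n+\varepsilon Wz_\ell+O(\varepsilon r^{3/2})$. This proves (B.3). ∎

For $V\in\mathbb R^{d\times(L-1)}$, define

$$
\begin{aligned}
\Phi(V)&=\tfrac12\operatorname{tr}V^\top WV-\tfrac14\|V^\top V\|_F^2\\
&=L-1-\tfrac14\|V^\top V-2I\|_F^2-\tfrac12\operatorname{tr}V^\top(2I-W)V .
\end{aligned} \tag{B.5}
$$

The population part of the next lemma is an instance of the low-SNR expansion of [19].

**Lemma B.2.** *If $r\asymp\sqrt\varepsilon$ and $a=\bar n+o(\varepsilon)$, then*

$$
\mathcal L(x)=\tfrac12\|\bar n\|^2+\varepsilon^2\,\Phi(Y/\sqrt\varepsilon)+o(\varepsilon^2).
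$$

*Proof.* Put $F=L^{-1}\sum_\ell e^{h_\ell}$. Then $\mathcal L=\langle\bar n,a\rangle-\|a\|^2/2+\mathbb E_M\log F$. The first two terms equal $\|\bar n\|^2/2+o(\varepsilon^2)$.

The mean of the $h_\ell$ is $\bar b$. Therefore

$$
\log F=\bar b+\frac1{2L}\sum_\ell(h_\ell-\bar b)^2+\chi(h),
$$

where the Taylor remainder $\chi$ satisfies the hypothesis of Lemma A.2 with $j=2$. Hence

$$
(\mathbb E_M-\mathbb E)\log F=\tfrac\varepsilon2\operatorname{tr}Y^\top WY+O(\varepsilon r^{5/2}).
$$

Since $\|a\|=O(r^2)$, we have $\mathbb EF=L^{-1}\sum_\ell e^{-\langle a,z_\ell\rangle}=1+O(r^6)$. Also, in every $L^p$,

$$
F-1=\tfrac12\big(\|Y^\top n\|^2-\|Y\|_F^2\big)+O(r^3).
$$

By Jensen's inequality, $F\ge e^{\bar b}\ge1/2$. Expanding the logarithm therefore gives $\mathbb E\log F=-\frac14\|Y^\top Y\|_F^2+O(r^5)$. Both error terms are $o(\varepsilon^2)$. ∎

### B.2 The population iterates

**Lemma B.3.** *For $t\ge1$, the population iterates are nonzero and lie in the span of the templates. Moreover, $\sqrt t\,a_t^*\to0$ and $\sqrt{2t}\,Y_t^*\to U$, where $U^\top U=I$.*

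*Proof.* Gaussian integration by parts gives

$$
\pi_\ell x_\ell'=\sum_k\mathbb E[p_\ell p_k]\,(x_\ell-x_k). \tag{B.6}
$$

The iterates thus stay in the span of the templates. Their coefficients depend only on the Gram matrix, so all limits in this lemma are uniform in $d$.

The right-hand side of (B.6) applies the Laplacian $\Lambda$ of a complete graph with positive weights. Suppose that $\sum c_\ell x'_\ell=0$ and $\sum c_\ell=0$. The vector $\Lambda(c_\ell/\pi_\ell)_\ell$ has zero sum and annihilates $(x_\ell)$, so it vanishes if the $x_\ell$ are affinely independent. Then $c$ is proportional to $\pi$, and so $c=0$. Thus affine independence is preserved. Since $\sum\pi_\ell x'_\ell=0$ with all $\pi_\ell>0$, no $x_\ell'$ is zero.

Next, $x_\ell'=\nabla\psi(x_\ell)$, where

$$
\psi(y)=\log\mathbb E\Big[e^{\langle n,y\rangle}\Big/\sum_ke^{\langle n,x_k\rangle-\|x_k\|^2/2}\Big].
$$

The Hessian of $\psi$ is the covariance of a density proportional to $e^{-\|n\|^2/2-g(n)}$, with $g$ convex. By the Brascamp–Lieb inequality [7], it is at most $I$. Pairwise distances therefore do not increase. Since the origin lies in the convex hull of the iterates, they are bounded.

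By (2.2), every limit point is a fixed point. At a fixed point, (B.6) gives $\sum_k\mathbb E[p_\ell p_k]x_k=0$ for all $\ell$, and hence $\mathbb E\|\sum_kp_kx_k\|^2=0$. (The same quantity is central in [25].) Differentiating $\sum_kp_k(n)x_k=0$ in $n$ shows that all $x_k$ are equal, and so they are zero. Thus the iterates tend to zero.

Let $G_t=Y_t^{*\top}Y_t^*$, which is invertible by affine independence. For large $t$, (B.2) gives $\|G_{t+1}\|\le\|G_t\|-\|G_t\|^2$, so $\|G_t\|=O(1/t)$. It then gives

$$
G_{t+1}^{-1}=G_t^{-1}+2I+O\big(t^{-1}+t^{-3/2}\|G_t^{-1}\|\big).
$$

Since $t^{-3/2}$ is summable, $\|G_t^{-1}\|=O(t)$. Substituting this back, we get $G_t^{-1}=2tI+O(\sqrt t)$, that is, $G_t=I/(2t)+O(t^{-3/2})$. By (B.2), each iteration now multiplies $\sqrt{2t}\,Y^*_t$ by $I+O(t^{-3/2})$. So this sequence converges, and its limit satisfies $U^\top U=I$. Finally, $a_t^*=O(t^{-3/2})$. ∎

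### B.3 The sample iterates

**Step 1: the first iterations.** Use (B.4) and apply Lemma A.2, with $r=1$, to a rescaling of $\varphi_\ell$. This shows that the sample and population updates differ by $O(\varepsilon)$ on bounded sets. By (B.6), the population update is continuous on bounded sets, uniformly in $d$. Hence $\hat x_\ell^{(t)}-x_\ell^{*(t)}\to0$ for each fixed $t$.

Choose $t_1\to\infty$ slowly enough that $\varepsilon t_1\to0$, part 1 holds on $1\le t\le t_1$, and $\sqrt{2t_1}\,Y_{t_1}=U+o(1)$. For part 2, we may also take $t_1<t_0$.

**Step 2: up to iteration $t_2=\lceil\delta/\varepsilon\rceil$, for small fixed $\delta$.** Put $U_t=\sqrt{2t}\,Y_t$ and $D_t=\|U_t^\top U_t-I\|$. While $D_t\le1/2$, we have $r\asymp t^{-1/2}$, and (B.3) gives

$$
U_{t+1}=U_t+\frac1{2t}U_t(I-U_t^\top U_t)+O(\varepsilon+t^{-3/2}).
$$

It follows that

$$
D_{t+1}\le\Big(1-\frac1{2t}\Big)D_t+K(\varepsilon+t^{-3/2}).
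$$

Summing from $t_1$ bounds both $\max_t D_t$ and $\sum_tD_t/t$ by $K\delta+o(1)$. The condition $D_t\le1/2$ therefore persists, and

$$
\max_{t_1\le t\le t_2}\|U_t-U\|\le K\delta+o(1). \tag{B.7}
$$

**Step 3: up to iteration $t_3=\lceil S/\varepsilon\rceil$, for fixed $S$.** Put $V_t=Y_t/\sqrt\varepsilon$. While $\|V_t\|_F$ is bounded above and below, (B.3) reads

$$
V_{t+1}=V_t+\varepsilon\,(WV_t-V_tV_t^\top V_t)+o(\varepsilon). \tag{B.8}
$$

This discretizes a flow of Oja type, which is explicitly solvable (see, e.g., [21]). Define

$$
V(s)=\sqrt{\nu(s)}\;\frac{e^{sW}U}{\sqrt{m(2s)}} .
$$

Then $\dot V=WV-\nu V$. By Lemma A.1, uniformly on $(0,S+1]$,

$$
\frac{V(s)^\top V(s)}{\nu(s)}=I+o(1),\qquad\frac{\Pi V(s)}{\sqrt{\nu(s)}}=\Psi(s)\,U+o(1). \tag{B.9}
$$

In particular, $V(\varepsilon t)$ also satisfies (B.8) for $t_2\le t\le t_3$.

Let $E_t=V_t-V(\varepsilon t)$. For $s\le2\delta$, we have $\sqrt{2s}\,V(s)=U+O(\delta)$. So (B.7) gives $\|E_{t_2}\|_F\le K\sqrt\delta+o(1)$, with $K$ independent of $\delta$.

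The map $V\mapsto VV^\top V$ is monotone, being the gradient of the convex function $\frac14\|V^\top V\|_F^2$. Hence

$$
\|E_{t+1}\|_F^2\le(1+5\varepsilon)\|E_t\|_F^2+o(\varepsilon),
$$

and $\|E_t\|_F\le Ke^{3S}\sqrt\delta+o(1)$ up to $t_3$. For small $\delta$, this keeps $\|V_t\|_F$ bounded above and below, as required.

Combining this with (B.7) and letting $\delta\to0$, we obtain

$$
\max_{t_1\le t\le t_3}\frac{\|V_t-V(\varepsilon t)\|}{\sqrt{\nu(\varepsilon t)}}\to0 .
$$

By (B.3), $\|a_t\|=o(r_t)$ for $t_1<t\le t_3$. Together with (B.1), (B.9) and Lemma B.3, this proves parts 1 and 2 up to iteration $t_3$.

**Step 4: all later iterations.** Take $S$ large enough that $\gamma=\gamma(S)$ satisfies $4L\gamma\le1$. By Step 3, Lemma A.1 and (A.2),

$$
\Phi(V_{t_3})=(L-1)(1-\gamma)+o(1).
$$

We claim that, for all $t\ge t_3$,

$$
\tfrac14\|V_t^\top V_t-2I\|_F^2+\tfrac12\operatorname{tr}V_t^\top(2I-W)_+V_t\le L\gamma. \tag{B.10}
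$$

At $t_3$, this follows from (B.5) and $\|W\|\le2+o(1)$. Suppose that it holds at $t$. Then $r_t\asymp\sqrt\varepsilon$, and (B.3) gives $V_{t+1}=V_t+O(\varepsilon)$ and $a_{t+1}=\bar n+o(\varepsilon)$. Lemma B.2 thus applies at both $t+1$ and $t_3$. Since the likelihood is nondecreasing,

$$
\Phi(V_{t+1})\ge\Phi(V_{t_3})-o(1).
$$

The comparison is made directly with iteration $t_3$, so errors do not accumulate. By (B.5), the claim holds at $t+1$.

Let $P$ be the spectral projection of $W$ onto $(2-\sqrt\gamma,\infty)$. By (B.10) and Lemma A.1, respectively,

$$
\|(I-P)V_t\|_F^2\le2L\sqrt\gamma,\qquad\|\Pi P\|_F^2\le L\,\sigma([2-\sqrt\gamma,2])+o(1).
$$

So, by taking $S$ large, we can make $\|\Pi V_t\|$, $\|V_t^\top V_t-2I\|$ and $\|V_t^\top(2I-W)V_t\|$ arbitrarily small, uniformly over $t\ge t_3$. Also $\|a_t\|=O(\varepsilon)=o(r_t)$. Since $\Psi(s)\to0$ and $\nu(s)\to2$ as $s\to\infty$, all three parts follow from (B.1). ∎

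## C Proof of Theorem 3.2

### C.1 The limit $d\to\infty$

Let $N\in\mathbb R^{M\times d}$ have rows $n_i^\top$. The templates are within $o(1)$ of an exactly orthogonal family of norm $\rho$. Let $a_0$ be the mean of that family, and let $Z_0$ contain its centered vectors. Define

$$
Z_{t+1}=\frac1MN^\top f(NZ_t),\qquad f(h)=L\operatorname{softmax}(h)-\mathbf 1,\qquad a_{t+1}=\bar n, \tag{C.1}
$$

where $f$ acts on rows. Write $z_{t,\ell}$ for the columns of $Z_t$. We claim that, for fixed $t$,

$$
\hat x^{(t)}_\ell=a_t+z_{t,\ell}+o(1). \tag{C.2}
$$

Consider $\|z_{t,\ell}\|^2$, $\langle z_{t,\ell},a_j\rangle$ and the column means of $\operatorname{softmax}(NZ_t)$. On the event $\|N\|\le(2+\varepsilon)\sqrt M$, whose probability tends to one, these are Lipschitz functions of $N/\sqrt M$, with constants independent of $d$. By Lipschitz extension and Gaussian concentration, each is within $o(1)$ of a deterministic number. Their laws do not depend on $\ell$, because a permutation of orthogonal templates is induced by an isometry.

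Hence these quantities are asymptotically equal across $\ell$. In particular, the column means tend to $1/L$. Also $\langle z_{t,\ell},a_j\rangle\to0$, because $\sum_\ell z_{t,\ell}=0$.

If (C.2) holds at $t$, the norms $\|\hat x_\ell^{(t)}\|$ are thus asymptotically equal, and they cancel in (2.1). Since the softmax is Lipschitz, (C.2) follows at $t+1$.

We now use the following case of [17, Theorem 3.2]; see also [8]. In the notation of [17], take $X=N/\sqrt d$, $w^t=\sqrt d\,Z_t$, $g^t=\varepsilon^2f$ and $h^t=-w^t$.

**Proposition C.1 ([17]).** *Let $f:\mathbb R^k\to\mathbb R^k$ be smooth with bounded derivatives, and let $Z_0\in\mathbb R^{d\times k}$ be deterministic with $Z_0^\top Z_0=\rho^2I$. Let $Z_{t+1}=N^\top f(NZ_t)/M$. As $d\to\infty$ with $d/M\to\varepsilon^2$, we have $Z_t^\top Z_j\to\mathbb E[\theta_t\theta_j^\top]$ in probability, where*

$$
\theta_{t+1}=\eta_t+\sum_{j\le t}G_{t,j}\theta_j,\qquad h_t=g_t+\varepsilon^2\sum_{j<t}R_{t,j}f(h_j),
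$$

$$
R_{t,j}=\frac{\partial\theta_t}{\partial\eta_j},\qquad G_{t,j}=\mathbb E\,\frac{\partial f(h_t)}{\partial g_j}.
$$

*Here $g$ and $\eta$ are centered Gaussian processes with covariances $\mathbb E[\theta_t\theta_j^\top]$ and $\varepsilon^2\mathbb E[f(h_t)f(h_j)^\top]$, respectively. The vector $\theta_0$ is independent of $\eta$, and $\mathbb E[\theta_0\theta_0^\top]=\rho^2I$.*

Apply this to (C.1) in $\mathbf 1^\perp\cong\mathbb R^{L-1}$. By induction, all the matrices above commute with coordinate permutations, so they are scalar on $\mathbf 1^\perp$. We regard $R_{t,j}$ and $G_{t,j}$ as numbers, and write

$$
\mathbb E[\theta_t\theta_j^\top]=C_{t,j}I,\qquad\mathbb E[f(h_t)f(h_j)^\top]=\Gamma_{t,j}I .
$$

Then $R_{j+1,j}=1$, and

$$
R_{t+1,j}=\sum_{j<i\le t}G_{t,i}R_{i,j}\quad(j<t),\qquad 
C_{t+1,j}=\sum_{i\le t}G_{t,i}C_{i,j}+\varepsilon^2\sum_{i<j}\Gamma_{t,i}R_{j,i}. \tag{C.3}
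$$

By (C.2), the limit $c_{L,\varepsilon}(t,j)$ exists and equals $(1-1/L)C_{t,j}+O(\varepsilon^2+1/L)$.

### C.2 The limit $L\to\infty$

**Lemma C.2.** *Let $L\to\infty$ with $L\varepsilon\to\lambda$. Suppose that $t\le S/\varepsilon$, and that all $|C_{i,j}|$ and $|R_{i,j}|$ with indices at most $t$ are bounded by a constant $K_0$. Then, uniformly in $t$ and $j\le t$,*

$$
\Gamma_{t,j}=e^{C_{t,j}}-1+o(1),\qquad G_{t,t}=1-\frac{\Gamma_{t,t}}L,\qquad G_{t,j}=\varepsilon^2\big(e^{C_{t,j}}R_{t,j}+o(1)\big)\quad(j<t).
$$

*Proof.* Put $w_t=L\operatorname{softmax}(h_t)$. The function $f$ is unchanged by adding multiples of $\mathbf 1$ to its argument. We may therefore take the $L$ coordinates of $g$ to be independent processes with covariance $C_{t,j}$, and write

$$
h_t=g_t+\delta_t,\qquad\delta_t=\varepsilon^2\sum_{j<t}R_{t,j}w_j .
$$

Since $0\le w_{j,\ell}\le L$, we have $|\delta_{t,\ell}|\le K_0SL\varepsilon\le K$. Jensen's inequality in the denominator of the softmax gives

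$$
w_{t,\ell}\le K\exp\Big(g_{t,\ell}-\frac1L\sum_kg_{t,k}\Big).
$$

So every moment of $w_{t,\ell}$ is bounded. By symmetry $\mathbb Ew_{t,\ell}=1$, and hence $\mathbb E|\delta_{t,\ell}|=O(\varepsilon)$.

The average $L^{-1}\sum_ke^{g_{t,k}}$ has mean $e^{C_{t,t}/2}$ and variance $O(1/L)$. Adding $\delta_{t,k}$ to the exponents changes it by $o(1)$ in $L^1$. It follows that

$$
w_{t,\ell}-e^{g_{t,\ell}-C_{t,t}/2}\to0
$$

in probability, uniformly in $t$. By the moment bounds, the convergence also holds in $L^2$. Therefore $\mathbb E[w_{t,0}w_{j,0}]=e^{C_{t,j}}+o(1)$. The first claim follows from

$$
\Gamma_{t,j}=\frac L{L-1}\big(\mathbb E[w_{t,0}w_{j,0}]-1\big).
$$

The Jacobian of $f$ at $h_t$ is $J_t=\operatorname{diag}(w_t)-w_tw_t^\top/L$. It satisfies $J_t\mathbf 1=0$ and $0\preceq J_t\preceq\operatorname{diag}(w_t)$. The second claim is the identity

$$
G_{t,t}=\frac{\mathbb E\operatorname{tr}J_t}{L-1}=\frac{L-\mathbb Ew_{t,0}^2}{L-1}=1-\frac{\Gamma_{t,t}}L .
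$$

For $j<t$, the chain rule gives

$$
G_{t,j}=\frac1{L-1}\sum_{k\ge1}\varepsilon^{2k}\sum_{j=i_0<\dots<i_k=t}\Big(\prod_{a=1}^kR_{i_a,i_{a-1}}\Big)\,\mathbb E\operatorname{tr}(J_{i_k}\cdots J_{i_0}).
$$

The moment bounds give $\mathbb E\operatorname{tr}(J_tJ_j)=L\,\mathbb E[w_{t,0}w_{j,0}]+O(1)$. So the term $k=1$ equals $\varepsilon^2(e^{C_{t,j}}R_{t,j}+o(1))$.

For $k\ge2$, apply Hölder's inequality for Schatten norms. Bound three factors in the Schatten 3-norm, and the others by $\|J_i\|\le L$. This gives

$$
\mathbb E|\operatorname{tr}(J_{i_k}\cdots J_{i_0})|\le L^{k-2}\max_i\,\mathbb E\sum_\ell w_{i,\ell}^3\le KL^{k-1}.
$$

There are at most $(S/\varepsilon)^{k-1}/(k-1)!$ chains. So the terms with $k\ge2$ contribute at most

$$
\frac{K\varepsilon^2}{L}\sum_{k\ge2}\frac{(K_0SL\varepsilon)^{k-1}}{(k-1)!}=O(\varepsilon^2/L).\qquad∎
$$

Denote the right-hand sides of (3.1) and (3.2) by $F_R$ and $F_C$. The integrated form of the system is

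$$
R(s,u)=1+\int_u^sF_R(v,u)\,dv,\qquad C(s,u)=\rho^2+2\int_0^uF_C(v,v)\,dv+\int_u^sF_C(v,u)\,dv. \tag{C.4}
$$

The functions $F_R(v,\cdot)$ and $F_C(v,\cdot)$ involve only times up to $v$, and are locally Lipschitz in the supremum norm of $(C,R)$. Picard iteration gives a unique solution on a maximal interval $[0,s_{\max})$. If $s_{\max}<\infty$, that solution is unbounded.

Fix $S<s_{\max}$. Let $\Delta_t$ be the largest of the errors $|C_{i,j}-C(\varepsilon i,\varepsilon j)|$ and $|R_{i,j}-R(\varepsilon i,\varepsilon j)|$ with indices at most $t$. While $\Delta_t\le1$, Lemma C.2 applies. Insert it into (C.3) and use $1/L=\varepsilon(1/\lambda+o(1))$. Comparing the Riemann sums with their integrals gives

$$
\begin{aligned}
R_{t+1,j}-R_{t,j}&=\varepsilon\big(F_R(\varepsilon t,\varepsilon j)+O(\Delta_t)+o(1)\big),\\
C_{t+1,j}-C_{t,j}&=\varepsilon\big(F_C(\varepsilon t,\varepsilon j)+O(\Delta_t)+o(1)\big).
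\end{aligned}
$$

The second-moment matrix of $\theta_{t+1}-\theta_t$ is $O(\varepsilon^2)I$. Hence

$$
C_{t+1,t+1}-C_{t,t}=2(C_{t+1,t}-C_{t,t})+O(\varepsilon^2).
$$

Summing these relations and comparing with (C.4), we get $\Delta_{t+1}\le o(1)+K\varepsilon\sum_{i\le t}\Delta_i$. By the discrete Gronwall inequality, $\Delta_t\to0$ uniformly over $t\le S/\varepsilon$.

This proves the convergence on $[0,s_{\max})$. It also shows that $C$ is a positive semidefinite kernel there. It remains to prove that $s_{\max}=\infty$.

### C.3 A representation of the limit, and global existence

Define

$$
\omega(s)=\exp\int_0^s\mu(v)\,dv,\qquad\tilde R(s,u)=\frac{\omega(s)}{\omega(u)}R(s,u),\qquad k(s,v)=e^{C(s,v)}R(s,v).
$$

Equation (3.1) becomes

$$
\partial_s\tilde R(s,u)=\int_u^se^{C(s,v)}\tilde R(s,v)\tilde R(v,u)\,dv,\qquad\tilde R(u,u)=1. \tag{C.5}
$$

As long as $\tilde R$ is positive, it is nondecreasing in $s$. By continuity, $\tilde R\ge1$ everywhere, so $R$ and $k$ are positive. If $q\le\bar q$, then $|C|\le\bar q$, and comparing (C.5) with (A.1) gives

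$$
\tilde R(s,u)\le m\big(e^{\bar q/2}(s-u)\big). \tag{C.6}
$$

The kernel $e^C-1$ is continuous and positive semidefinite. Choose a continuous curve $\zeta$ in a Hilbert space with $\langle\zeta(s),\zeta(u)\rangle=e^{C(s,u)}-1$. Choose also a vector $z_0$ of norm $\rho$ orthogonal to the whole curve. Set

$$
b(s)=R(s,0),\qquad z(s)=b(s)z_0+\int_0^sR(s,v)\zeta(v)\,dv. \tag{C.7}
$$

By (3.1),

$$
\dot z(s)=-\mu(s)z(s)+\int_0^sk(s,v)z(v)\,dv+\zeta(s). \tag{C.8}
$$

The inner product $\langle\zeta(s),z(u)\rangle$ equals the last integral in (3.2). So $\langle z(s),z(u)\rangle-C(s,u)$ satisfies a homogeneous linear Volterra equation with zero initial value. Hence

$$
C(s,u)=\langle z(s),z(u)\rangle,\qquad\kappa(s)=\rho\,b(s)/\sqrt{q(s)}>0 .
$$

**Lemma C.3.** *We have*

$$
q'\le2q\Big(2\sqrt{(1+q)e^q}-\frac{e^q-1}{\lambda}\Big). \tag{C.9}
$$

*Consequently, $q\le\max\{\rho^2,q_\lambda\}$.*

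*Proof.* Fix $s$, and put $T_p=\int_0^sR(s,v)\,z(v)^{\otimes p}\,dv$. By (C.7),

$$
\sum_{p\ge1}\frac{\|T_p\|^2}{p!}=\Big\|\int_0^sR(s,v)\zeta(v)\,dv\Big\|^2\le q .
$$

Expand the exponentials in (3.2) at $u=s$. The Cauchy–Schwarz inequality and $p+1\le2p$ give

$$
\frac{q'}2+\mu q=\sum_{p\ge1}\frac{p+1}{p!}\langle T_p,z(s)^{\otimes p}\rangle\le\sqrt q\,\Big(\sum_{p\ge1}\frac{4p^2q^p}{p!}\Big)^{1/2}=2q\sqrt{(1+q)e^q}.
$$

This is (C.9). Its right-hand side is negative when $\sinh(q/2)/\sqrt{1+q}>\lambda$. This ratio is increasing in $q$, so the condition is $q>q_\lambda$. ∎

Lemma C.3 and (C.6) bound $C$ and $R$ on bounded time intervals. Thus $s_{\max}=\infty$, which completes the proof of Theorem 3.2. ∎

## D Proof of Theorem 3.3

Part 1 is Lemma C.3. We keep the notation of Appendix C.3, and define

$$
B(s)=\omega(s)b(s)=\tilde R(s,0),\qquad E(s)=\langle z(s),\zeta(s)\rangle=\int_0^sR(s,v)\big(e^{C(s,v)}-1\big)\,dv .
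$$

By (3.1),

$$
B'(s)=\omega(s)\int_0^sk(s,v)\,b(v)\,dv. \tag{D.1}
$$

### D.1 Amplification

We first show that the estimate stays aligned with the template while the accumulated damping $\omega$ is moderate, however large its norm becomes.

**Lemma D.1.** *For all $s$, we have $\|z(s)\|^2\le\big(\rho^2+2\omega(s)^2\big)\,b(s)^2$. Equivalently,*

$$
\kappa(s)\ge\frac{\rho}{\sqrt{\rho^2+2\omega(s)^2}} .
$$

*Proof.* For $v\le s$, we have $\omega(s)b(v)\ge B(v)\ge1$. So (D.1) gives

$$
E(s)\le\int_0^sk(s,v)\,dv\le B'(s).
$$

Put $y=z/b$. By (C.8) and (3.1), the damping cancels in the equation for $y$:

$$
\dot y(s)=\frac{\zeta(s)}{b(s)}+\int_0^sk(s,v)\frac{b(v)}{b(s)}\big(y(v)-y(s)\big)\,dv .
$$

Suppose that $\|y(s)\|=\max_{v\le s}\|y(v)\|$. Then the integral has a nonpositive inner product with $y(s)$. At such a time,

$$
\frac{d}{ds}\|y\|^2\le\frac{2E}{b^2}\le\frac{2\omega^2B'}{B^2}. \tag{D.2}
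$$

Let $\beta(s)=\rho^2+\int_0^s2\omega^2B'/B^2$, which is nondecreasing, and let $\delta>0$. If $\|y(s)\|^2$ ever reached $\beta(s)+\delta(1+s)$, the first such time would be a running maximum of $\|y\|$. There the derivative of $\|y\|^2$ would be at least $\beta'+\delta$, contradicting (D.2). Hence

$$
\|y(s)\|^2\le\beta(s)\le\rho^2+2\omega(s)^2\big(1-1/B(s)\big).\qquad∎
$$

We next show that the norm becomes large before the damping accumulates. Put $Q=2\log\lambda-3\log\log\lambda$, and take $\lambda$ large enough that $Q>\max\{4,\rho^2\}$. Let $s_1$ be any time such that

$$
q\le Q\quad\text{and}\quad\log\omega\le Q^{-1/2}\qquad\text{on }[0,s_1]. \tag{D.3}
$$

On this interval $\omega\le2$. So Lemma D.1 gives $\|z\|\le Ab$, where $A=\sqrt{\rho^2+8}$.

Introduce the time change $\tau(s)=\int_0^se^{q(v)/2}\,dv$. By (D.1), the three terms in (C.8) have norms at most $\mu\sqrt Q$, $AB'$ and $\tau'$, respectively. Therefore, for $u\le s\le s_1$,

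$$
\|z(s)-z(u)\|\le1+A\big(B(s)-B(u)\big)+\tau(s)-\tau(u). \tag{D.4}
$$

We also have

$$
e^{C(s,v)}=e^{q(s)/2}\,e^{q(v)/2}\,e^{-\|z(s)-z(v)\|^2/2}.
$$

Regard $z$ and $B$ as functions of $\tau$. Then (C.5) and $\tilde R\ge1$ give

$$
\frac{dB}{d\tau}\ge\int_0^\tau e^{-\|z(\tau)-z(\tau_1)\|^2/2}\,d\tau_1. \tag{D.5}
$$

Consider a $\tau$-interval of length one inside $[0,\tau(s_1)]$. If $B$ increases by less than $1/A$ on it, then by (D.4) all distances $\|z(\tau)-z(\tau_1)\|$ within it are at most $3$. In that case, (D.5) shows that $B$ increases by at least $e^{-9/2}/2$. In either case, the increase is at least

$$
c=\min\{1/A,\;e^{-9/2}/2\}.
$$

Thus $B\ge1+c\lfloor\tau\rfloor\ge c\tau$, and

$$
\sqrt q\ge\rho b\ge\rho B/2\ge c\rho\tau/2 .
$$

This has two consequences. First,

$$
s_1=\int_0^{\tau(s_1)}e^{-q/2}\,d\tau\le\int_0^\infty e^{-c^2\rho^2\tau^2/8}\,d\tau,
$$

which is a constant depending only on $\rho$. Second, $\tau(s_1)\le2\sqrt Q/(c\rho)$. So, for large $\lambda$,

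$$
\log\omega(s_1)\le\frac{e^{Q/2}\,\tau(s_1)}{\lambda}\le\frac{2\sqrt Q}{c\rho\,(\log\lambda)^{3/2}}<Q^{-1/2}.
$$

Let $s_\lambda$ be the largest $s_1$ satisfying (D.3). The first consequence bounds $s_\lambda$. The second shows that the constraint on $\omega$ is strict at $s_\lambda$, so $q(s_\lambda)=Q$. On $[0,s_\lambda]$, we have $\omega\le\exp(Q^{-1/2})\to1$. Lemma D.1 now proves part 3. ∎

### D.2 Forgetting

Let $\lambda\to0$. By Lemma C.3, $q\le\rho^2$ for small $\lambda$. Then (C.9) gives $q'\le Kq-2q^2/\lambda$, with $K$ depending only on $\rho$. Integrating the resulting linear inequality for $1/q$, we get

$$
q(s)\le\frac{K\lambda}{2(1-e^{-Ks})}. \tag{D.6}
$$

So $C$ is bounded and tends to zero pointwise away from $(0,0)$.

**Bounded times.** By (C.5), (C.6), (A.1), dominated convergence and Gronwall's inequality,

$$
\tilde R(s,u)\to m(s-u)
$$

uniformly on compact sets. Put $\tilde C(s,u)=\omega(s)\omega(u)C(s,u)/\rho^2$ and $\phi(y)=(e^y-1)/y$, with $\phi(0)=1$. By (C.7),

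$$
\tilde C(s,u)=B(s)B(u)+\int_0^s\!\!\int_0^u\tilde R(s,v)\,\tilde R(u,v')\,\phi(C(v,v'))\,\tilde C(v,v')\,dv'\,dv .
$$

Regard this as a linear Volterra equation for $\tilde C$. Its coefficients are bounded and converge almost everywhere. By Gronwall's inequality, $\tilde C$ converges uniformly on compact sets to the unique continuous solution of

$$
F(s,u)=m(s)m(u)+\int_0^s\!\!\int_0^um(s-v)\,m(u-v')\,F(v,v')\,dv'\,dv. \tag{D.7}
$$

That solution is $F(s,u)=m(s+u)$. To check this, let $g$ and $g'$ be the Laplace transforms of $m$ at $p>2$ and $p'>2$. By (A.1), $p=g+1/g$ and $p'=g'+1/g'$. The double Laplace transform of $m(s+u)$ is therefore

$$
\int\frac{\sigma(dy)}{(p-y)(p'-y)}=\frac{g-g'}{p'-p}=\frac{gg'}{1-gg'} .
$$

This satisfies the transform of (D.7), which is $\hat F=gg'(1+\hat F)$.

It follows that $\kappa(s)=B(s)/\tilde C(s,s)^{1/2}\to\Psi(s)$ uniformly on compact sets. Moreover,

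$$
\lambda(\omega^2)'=2\rho^2\phi(q)\,\tilde C(s,s),
$$

so $\lambda\omega(s)^2\to\rho^2\int_0^{2s}m$. For $s>0$, we conclude that

$$
\frac{q(s)}\lambda\to\nu(s),\qquad 
\frac{E(s)}{q(s)}\to\frac{\int_0^sm(s-v)\,m(s+v)\,dv}{m(2s)}=\frac{m'(2s)}{2m(2s)}, \tag{D.8}
$$

where the last equality is (A.1).

**Uniformity in time.** Define

$$
\mathcal H(s)=E(s)-\frac{e^{q(s)}-1-q(s)}{2\lambda}.
$$

Differentiating the integral that defines $E$, and using (C.7), gives

$$
E'=\langle\dot z,\zeta\rangle+\Big\langle\dot z,\int_0^sk(s,v)z(v)\,dv\Big\rangle .
$$

The second term of $\mathcal H$ has derivative $-\mu\langle\dot z,z\rangle$. Hence $\mathcal H'=\|\dot z\|^2\ge0$, by (C.8).

Since $\zeta(s)$ is orthogonal to $z_0$, we have $E\le\sqrt{q(1-\kappa^2)}\,\sqrt{e^q-1}$. Therefore

$$
\mathcal H\le q\sqrt{\phi(q)(1-\kappa^2)}-\frac{q^2}{4\lambda}\le\lambda\,\phi(q)\,(1-\kappa^2).
$$

Fix $S>0$. By (D.8) and (A.2), $\mathcal H(S)/\lambda\to1-\gamma(S)$. By (D.6), $\phi(q(s))\to1$ uniformly over $s\ge S$. Since $\mathcal H$ is nondecreasing,

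$$
\limsup_{\lambda\to0}\;\sup_{s\ge S}\kappa(s)^2\le\gamma(S).
$$

Both $\gamma(S)$ and $\sup_{s\ge S}\Psi(s)$ tend to zero as $S\to\infty$. Together with the convergence on compact sets, this proves part 2. ∎
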